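# The Price of Gaussian Solutions in Unbalanced Optimal Transport and Density Control beyond KL Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian references, quadratic cost and Kullback–Leibler (KL) penalties, unbalanced optimal transport and unbalanced density control of noise-free discrete-time linear systems have Gaussian solutions. This article determines how far that reduction extends, up to a constant factor, when both penalties are replaced by one $f$-divergence whose generator $F$ vanishes only at $1$ and has $F(0)<\infty$. Gaussian solutions are optimal within a dimension-free factor if and only if $F$ satisfies a two-sided doubling condition at $1$ and $F(t)\le\exp(K\log^2t)$ for some $K$ and all large $t$. In dimension $d$, the worst-case factor is $\Theta(\sqrt d)$ for partial transport and $\Theta(d)$ for KL with a fixed cap on the density ratio. In these two cases, Gaussian mixtures need $\exp(\Omega(\sqrt d))$ components to guarantee a constant factor.

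## 1. Introduction

In unbalanced optimal transport (UOT), a plan pays for the displacement of mass and for the divergence of its marginals from two reference measures (Liero et al., 2018). Unbalanced density control (UDC) replaces the displacement cost by the input energy of a linear system. For Gaussian references and KL penalties, Nakashima et al. (2026a,b) showed that both problems have Gaussian minimizers, computable by convex optimization. Closed forms for the static problem are due to Janati (2021) and Yang and Zhang (2026), and to Janati et al. (2020) with entropic regularization.

These results all concern KL, and Nakashima et al. (2026a) leave other divergences as future work. Their proof replaces a plan by the Gaussian with the same moments. This step fails for total variation, where a little distant mass changes the moments arbitrarily at almost no cost. We therefore study the *price* of the Gaussian restriction, that is, the worst ratio between the best Gaussian cost and the optimal cost. We know of no earlier bounds on it for other divergences.

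**Contributions.** Let the references be nondegenerate Gaussians, and let the generator $F$ vanish only at $1$ and satisfy $F(0)<\infty$.

- We characterize the generators whose price is bounded in the dimension, for UOT and for noise-free UDC (Theorem 9). One family of examples proves that both of our conditions are necessary.
- For these generators, which include total variation, Hellinger and $\chi^2$, the optimal masses of the KL problem determine the optimal cost up to a factor depending only on $F$ (Theorem 6).
- For penalties of order $p$ that cap the density ratio, the price is $\Theta(d^{p/2})$. Using $k$ Gaussian components improves it by at most a factor $O(\log^p(2k))$ (Theorem 10).

The closest earlier estimates concern the total variation distance between two Gaussians, without transport. Barsov and Ulyanov (1987) and Devroye et al. (2018) determine it up to constants, and we borrow the latter's comparison of moments of quadratic forms. We also use the known correspondence between total variation penalties and bounded dual potentials (Caffarelli and McCann, 2010; Nietert et al., 2021). The limit in Section 5 follows Le Cam's idea of passing to a Gaussian shift model (Le Cam and Yang, 1990).

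## 2. Preliminary

A *Gaussian measure* is a measure $c\,\mathcal N(m,\Sigma)$ with $c\ge0$ and $\Sigma\succeq O$. The total variation norm is $\|\mu\|_{\rm TV}=\int d|\mu|$. We write $a_\pm=\max(\pm a,0)$, and $|H|=(H^2)^{1/2}$ for a symmetric matrix $H$. The letter $Z$ denotes a standard normal variable.

A *generator* is a convex, lower semicontinuous function $F:[0,\infty)\to[0,\infty]$ that vanishes exactly at $1$. It is *admissible* if $F(0)<\infty$, which means that discarding mass has finite cost. Put $F'_\infty=\lim_{t\to\infty}F(t)/t>0$. For a Lebesgue decomposition $\mu=r\nu+\mu^\perp$, define

$$D_F(\mu\|\nu)=\int F(r)\,d\nu+F'_\infty\int d\mu^\perp .$$

The generator $t\log t-t+1$ gives $D_{\rm KL}$. We use two standard consequences of the dual representation of $D_F$ (Liero et al., 2018, Section 2). It is jointly lower semicontinuous under weak convergence. It also does not increase when both measures are pushed forward by the same map (data processing).

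For admissible $F$, let

$$\Phi(\varepsilon)=\min\{F(1-\varepsilon),F(1+\varepsilon)\}\quad(0\le\varepsilon\le1),$$

and let $\Phi(\varepsilon)=\Phi(1)$ for $\varepsilon>1$. This function is nondecreasing, positive for $\varepsilon>0$, and at most $F(0)\min(\varepsilon,1)$. For $0<\varepsilon\le1$ and $t\ge0$, convexity gives

$$|t-1|\le\max\Big\{\varepsilon,\ \frac{\varepsilon F(t)}{\Phi(\varepsilon)}\Big\},\qquad F'_\infty\ge\frac{\Phi(\varepsilon)}{\varepsilon}.\tag{1}$$

The letter $C$ denotes positive constants that depend only on $F$, and are absolute where $F$ does not appear. We do not optimize them.

A *quadratic* is a variable $q=\xi^\top H\xi+v^\top\xi+q_0$, where $\xi$ is a standard Gaussian vector and $H$ is symmetric. With $\|q\|_r=(\mathbb E|q|^r)^{1/r}$, we have

$$\|q\|_2^2=2\|H\|_{\rm F}^2+\|v\|^2+(\mathbb Eq)^2.\tag{2}$$

The following facts are classical.

**Proposition 1 (Gaussian quadratics).** *Let $q$ be a quadratic.*

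*(i) $\|q\|_r\le(r-1)\|q\|_2$ for $r\ge2$, and $\|q\|_2\le9\|q\|_1$.*

*(ii) If $\|q\|_2\le1/6$, then $\mathbb Ee^{|q|}\le2$.*

*(iii) If $q\neq0$ is convex, then $\mathbb E\exp\big(q_-^2/(8\|q\|_2^2)\big)\le3$.*

*Proof.* The first inequality in (i) is Gaussian hypercontractivity (Janson, 1997, Chapter 5). The second follows from it and from $\|q\|_2^2\le\|q\|_1^{2/3}\|q\|_4^{4/3}$. For (ii), sum the bounds $\mathbb E|q|^j/j!\le(e\|q\|_2)^j$.

For (iii) we argue as in Laurent and Massart (2000). For $\lambda,t\ge0$ and $a\in\mathbb R$,

$$\log\mathbb Ee^{-t(\lambda(Z^2-1)+aZ)}=t\lambda-\tfrac12\log(1+2t\lambda)+\frac{t^2a^2}{2(1+2t\lambda)}\le\frac{t^2}{2}(2\lambda^2+a^2).$$

Diagonalize $H$ and apply Chernoff's bound. Then $W=(q_-/\|q\|_2-1)_+$ satisfies $\mathbb P(W>t)\le e^{-t^2/2}$. The expectation in (iii) is thus at most $e^{1/4}\,\mathbb Ee^{W^2/4}\le2e^{1/4}$. ∎

## 3. Problem Setup

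Fix a weight $\gamma>0$ and references $\alpha=c_\alpha\mathcal N(m_\alpha,\Sigma_\alpha)$ and $\beta=c_\beta\mathcal N(m_\beta,\Sigma_\beta)$ on $\mathbb R^d$, with positive masses and positive definite covariances.

### 3.1 Unbalanced Optimal Transport Problem

For $z=(x,y)\in\mathbb R^{2d}$, put $P_1z=x$, $P_2z=y$ and $\ell(z)=\|y-x\|^2$. A *plan* is a finite nonnegative measure $\pi$ in the variable $z$ with finite second moment. It may be singular. Its marginals are $\pi_i=(P_i)_\#\pi$, its energy is $\mathcal E(\pi)=\int\ell\,d\pi$, and its cost is

$$J(\pi)=\mathcal E(\pi)+\gamma D_F(\pi_1\|\alpha)+\gamma D_F(\pi_2\|\beta).\tag{3}$$

Let $J^*$ be the infimum over all plans, and $J^{\rm G}$ the infimum over Gaussian plans.

### 3.2 Unbalanced Density Control Problem

Consider $x_{k+1}=Ax_k+Bu_k$ for $k=1,\dots,T-1$, with no assumption on $A$ or $B$. Put

$$z=(x_1,u_1,\dots,u_{T-1}),\quad P_1z=x_1,\quad P_2z=x_T,\quad \ell(z)=\sum_k\|u_k\|^2,$$

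and define plans, $J$, $J^*$ and $J^{\rm G}$ as above.

This is equivalent to the formulation with feedback policies. An initial measure and a policy generate a plan. Conversely, the conditional laws of $u_k$ given $x_k$ under a plan form a Markov policy. By induction, this policy reproduces the law of each pair $(x_k,u_k)$, and hence the cost. Gaussian plans correspond in this way to Gaussian initial measures with affine Gaussian policies.

UOT is the case $A=B=I$, $T=2$. In both problems, $P_1$ is onto and the form $\|P_1z\|^2+\ell(z)$ is positive definite.

### 3.3 Price of the Gaussian Restriction

Let $\rho_F(d)$ be the least $\rho\ge1$ such that $J^{\rm G}\le\rho J^*$ for every UOT instance in dimension $d$, and let it be $\infty$ if there is none. Define $\rho^{\rm dyn}_F(d)\ge\rho_F(d)$ in the same way over all UDC instances with state dimension $d$.

We will show that two conditions govern these quantities.

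**(D)** There are $K<\infty$ and $\varepsilon_0\in(0,1/2]$ such that, for $0<\varepsilon\le\varepsilon_0$,
$$F(1+2\varepsilon)+F(1-2\varepsilon)\le K\min\{F(1+\varepsilon),F(1-\varepsilon)\}.$$

**(G)** There is $K<\infty$ such that $F(t)\le\exp(K\log^2t)$ for all large $t$.

Condition (D) is a two-sided form of the $\Delta_2$ condition for Orlicz functions. In particular, it makes creating and removing a small amount of mass comparably expensive.

## 4. Upper Bound on the Price

This section treats UOT and UDC together. The cost is homogeneous in $(\pi,\alpha,\beta)$, so we assume here that $c_\alpha+c_\beta=1$.

### 4.1 The KL solution

For $\tau>0$, define $\delta(\tau)\in[0,1]$ by

$$\delta(\tau)^2=\inf_\pi\big\{\mathcal E(\pi)/\tau+D_{\rm KL}(\pi_1\|\alpha)+D_{\rm KL}(\pi_2\|\beta)\big\}.\tag{4}$$

If $P_2$ is not onto, only the zero plan has finite cost in (4). Then $\delta\equiv1$, and we put $\pi^\tau=0$. Otherwise we use the Gaussian reduction of Nakashima et al. together with its optimality condition. For UOT, the potentials below were computed by Yang and Zhang (2026).

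**Proposition 2 (Quadratic potentials).** *Let $P_2$ be onto. Then (4) has a Gaussian minimizer $\pi^\tau$ of mass $c_\tau>0$, and $\delta(\tau)^2=1-2c_\tau$. The functions*

$$\varphi(z)=\log\frac{d\alpha}{d\pi^\tau_1}(P_1z),\qquad\psi(z)=\log\frac{d\beta}{d\pi^\tau_2}(P_2z)$$

*are polynomials of degree at most two. They satisfy $\varphi+\psi\le\ell/\tau$ everywhere, with equality $\pi^\tau$-almost everywhere.*

*Proof.* Replacing a plan by the Gaussian with the same mass, mean and covariance preserves the energy. It does not increase the KL divergence from a Gaussian reference (Nakashima et al., 2026b, Proposition 3). For a Gaussian probability plan $\nu$, the objective at $c\nu$ equals

$$c\,\Theta(\nu)+c\log\frac{c^2}{c_\alpha c_\beta}-2c+1,$$

where $\Theta(\nu)=\mathcal E(\nu)/\tau+D_{\rm KL}(\nu_1\|\alpha/c_\alpha)+D_{\rm KL}(\nu_2\|\beta/c_\beta)$.

As a function of the mean and covariance, $\Theta$ is lower semicontinuous and somewhere finite. Its sublevel sets are bounded, because $\|P_1z\|^2+\ell(z)$ is positive definite. So it attains its minimum. Minimizing over $c$ gives $c_\tau=\sqrt{c_\alpha c_\beta}\,e^{-\min\Theta/2}$ and the value $1-2c_\tau$. The marginals are nondegenerate Gaussians, so $\varphi$ and $\psi$ have degree at most two.

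Let $\omega$ be Lebesgue measure on a ball. Its marginals have bounded, compactly supported densities. The right derivative of the objective along $\pi^\tau+t\omega$ at $t=0$ is therefore $\int(\ell/\tau-\varphi-\psi)\,d\omega$, and it is nonnegative. Shrinking the ball gives $\varphi+\psi\le\ell/\tau$. Finally, the objective at $\pi^\tau$ equals $\int(\ell/\tau-\varphi-\psi)\,d\pi^\tau+1-2c_\tau$, so this integral vanishes. ∎

In the rest of this section we write $\delta=\delta(\tau)$, and expectations and norms refer to $\pi^\tau/c_\tau$. This law is an injective affine image of a standard Gaussian vector $\xi$, so $\varphi$, $\psi$ and $\ell$ are quadratics. Put $g=e^\varphi+e^\psi-2$. Then

$$g\ge0\ \text{ almost surely},\qquad\int g\,d\pi^\tau=\delta^2,\qquad\mathcal E(\pi^\tau)\le\tau\delta^2.\tag{5}$$

**Proposition 3 (Size of the potentials).** *If $\delta\le\delta_0:=1/648$, then $\|\varphi\|_2,\|\psi\|_2\le27\delta$ and $\|g\|_2\le C\delta^2$.*

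*Proof.* Let $h(a)=e^a-1-a$. Then $g=(\varphi+\psi)+h(\varphi)+h(\psi)$ is a sum of three nonnegative terms, and $\mathbb Eg=\delta^2/c_\tau\le3\delta^2$.

We have $h(a)\ge h(-|a|)$. On $[0,\infty)$, the function $x\mapsto h(-x)$ is convex and at least $\min(x,1)^2/3$. Jensen's inequality gives $\|\varphi\|_1\le3\delta$, and hence $\|\varphi\|_2\le27\delta\le1/24$.

Since $h(a)\le a^2e^{|a|}$, Proposition 1 gives

$$\|h(\varphi)\|_2\le\|\varphi\|_8^2\,\|e^{|\varphi|}\|_4\le C\delta^2.$$

The same bounds hold for $\psi$. Lastly, $\|\varphi+\psi\|_2\le9\,\mathbb E(\varphi+\psi)\le27\delta^2$. ∎

### 4.2 The cost of arbitrary plans

Let $\Delta(\pi)=\|\pi_1-\alpha\|_{\rm TV}+\|\pi_2-\beta\|_{\rm TV}$. A plan can have small $\Delta$ and infinite KL penalties. Nevertheless, it bounds the optimal KL value as though Pinsker's inequality could be reversed.

**Theorem 4 (Reverse Pinsker inequality with transport).** *There is an absolute constant $C$ such that, for every $\tau>0$ and every plan $\pi$,*

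$$\delta(\tau)^2\le C\big(\mathcal E(\pi)/\tau+\Delta(\pi)^2\big).$$

*Proof.* If $P_2$ is not onto, then $\pi_2\perp\beta$. A plan of mass $c$ then has $\Delta\ge|c-c_\alpha|+c+c_\beta\ge1$, and the claim holds. Assume that $P_2$ is onto and that $\delta>0$.

For $\theta>0$, let $\chi(a)=\max\{-\theta,\min\{a,\theta\}\}$. This function is odd, nondecreasing and 1-Lipschitz. Hence, everywhere,

$$\chi(\varphi)+\chi(\psi)=\chi(\varphi)-\chi(-\psi)\le(\varphi+\psi)_+\le\ell/\tau.$$

Integrate this against $\pi$. Replacing $\pi_1,\pi_2$ by $\alpha,\beta$ changes the left side by at most $\theta\Delta(\pi)$. Moreover, $\alpha$ is the first marginal of $e^\varphi\pi^\tau$, and $\beta$ is the second marginal of $e^\psi\pi^\tau$. Therefore

$$I_\theta:=\int\big(\chi(\varphi)e^\varphi+\chi(\psi)e^\psi\big)\,d\pi^\tau\le\mathcal E(\pi)/\tau+\theta\Delta(\pi).\tag{6}$$

The integrand is nonnegative almost everywhere. Indeed, $\varphi+\psi\ge0$, so if $\varphi\ge\psi$ then $\chi(\varphi)\ge|\chi(\psi)|$ and $e^\varphi\ge e^\psi$. The other case is symmetric. Also,

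$$\chi(a)e^a\ge ae^a\ge e^a-1\qquad(a\le\theta).\tag{7}$$

If $\delta>\delta_0$, take $\theta=1\le\delta/\delta_0$. Then $\chi(a)e^a\ge e^a-1$ for all $a$, so $I_\theta\ge\delta^2$ by (5).

If $\delta\le\delta_0$, take $\theta=M\delta$. By Proposition 3, the event $\Omega=\{\max(\varphi,\psi)>\theta\}$ has probability at most $2(27/M)^2$. Outside $\Omega$, the integrand is at least $g$ by (7). Thus

$$I_\theta\ge\delta^2-\|g\|_2\sqrt{\mathbb P(\Omega)}\ge\delta^2/2$$

for a sufficiently large absolute constant $M$.

In both cases, (6) gives $\delta^2\le2\mathcal E(\pi)/\tau+C\delta\Delta(\pi)$. The claim follows from $C\delta\Delta\le\delta^2/2+C^2\Delta^2/2$. ∎

For admissible $F$, define

$$\Psi=\inf_{\tau>0}\big\{\tau\delta(\tau)^2+\gamma\Phi(\delta(\tau))\big\}.\tag{8}$$

This quantity depends on the references and the system only through the optimal KL masses. We call $\Phi$ *doubling* if $\Phi(2\varepsilon)\le C\Phi(\varepsilon)$ for all $\varepsilon\ge0$. In that case, for some $r\geq1$,

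$$\Phi(\lambda\varepsilon)\le C(1+\lambda)^r\Phi(\varepsilon)\qquad(\lambda,\varepsilon\ge0).\tag{9}$$

Condition (D) makes $\Phi$ doubling, since $\Phi$ lies between $\Phi(\varepsilon_0)$ and $F(0)$ on $[\varepsilon_0,\infty)$.

**Proposition 5 (Optimal cost lower bound).** *If $F$ is admissible and $\Phi$ is doubling, then $\Psi\le CJ^*$.*

*Proof.* Fix a plan, and let $D$ be the sum of its two divergences in (3). Integrating (1) gives $\Delta\le\varepsilon+\varepsilon D/\Phi(\varepsilon)$. With $\varepsilon=\min(\Delta/2,1)$, we obtain $D\ge\Phi(\Delta/2)\ge\Phi(\Delta)/C$. This conclusion is trivial if $\Delta=0$.

For $\eta>0$, choose $\tau=(\mathcal E+\eta)/(\Delta+\eta)^2$. Theorem 4 gives $\delta\le C(\Delta+\eta)$. Hence

$$\Psi\le C(\mathcal E+\eta)+C\gamma\big(\Phi(\Delta)+\Phi(\eta)\big).$$

Letting $\eta\to0$ yields $\Psi\le C(\mathcal E+\gamma D)$. ∎

### 4.3 Construction of Gaussian plans

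A marginal of $\pi^\tau$ may be wider than its reference in some direction, which can make $D_F$ infinite. We correct this by narrowing the plan. For a convex quadratic $q$, the plan $\pi'=e^{-q}\pi^\tau$ is again Gaussian. If $\delta\le\delta_0$, then data processing, the Cauchy–Schwarz inequality and Proposition 1(ii) give

$$D_F(\pi'_1\|\alpha)\le D_F(\pi'\|e^\varphi\pi^\tau)=c_\tau\,\mathbb E\big[F(e^{-\varphi-q})e^\varphi\big]\le C\,\|F(e^{-\varphi-q})\|_2.\tag{10}$$

The same bound holds for the second marginal, with $\psi$ in place of $\varphi$.

**Theorem 6 (Near-optimality of Gaussian plans).** *Let $F$ be admissible and satisfy (D) and (G). For every UOT or UDC instance with $c_\alpha+c_\beta=1$,*

$$\Psi/C\le J^*\le J^{\rm G}\le C\Psi,$$

*where $C$ depends only on $F$. If $F$ grows at most polynomially, the last inequality holds even when the Gaussian plans are restricted to the zero plan and the KL solutions $\pi^\tau$, $\tau>0$.*

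*Proof.* By Proposition 5, it suffices to find, for each $\tau$, a Gaussian plan of cost at most $C(\tau\delta^2+\gamma\Phi(\delta))$. Let $\delta_F\in(0,\delta_0]$ be a small constant depending on $F$. If $\delta>\delta_F$, the zero plan costs $\gamma F(0)\le C\gamma\Phi(\delta)$. If $\delta=0$, then $\pi^\tau$ costs nothing.

Assume $0<\delta\le\delta_F$. Let $H_\varphi,H_\psi$ be the matrices of $\varphi,\psi$ as quadratics in $\xi$. Put

$$H=|H_\varphi|+|H_\psi|,\qquad q=\xi^\top H\xi-\operatorname{tr}H,\qquad\pi'=e^{-q}\pi^\tau.$$

The quadratics $q$, $\varphi+q$ and $\psi+q$ are convex. By (2) and Proposition 3, $\|q\|_2\le54\delta\le1/12$. Proposition 1 and (5) then give

$$\mathcal E(\pi')\le c_\tau\|\ell\|_2\|e^{-q}\|_2\le9\sqrt2\,\mathcal E(\pi^\tau)\le13\tau\delta^2.$$

Next, there is a constant $K_1$ such that

$$F(e^a)\le C\,\Phi(|a|)\exp(K_1a_+^2)\qquad(a\in\mathbb R).\tag{11}$$

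For $|a|\le\varepsilon_0$, this follows from (D) and $|e^a-1|\le2|a|$. For $|a|>\varepsilon_0$, we have $\Phi(|a|)\ge\Phi(\varepsilon_0)$. We then use $F(e^a)\le F(0)$ if $a<0$, and (G) with the monotonicity of $F$ on $[1,\infty)$ if $a>0$.

Let $f=\varphi+q$, so that $\|f\|_2\le81\delta$. By (9) and (11),

$$\|F(e^{-f})\|_2\le C\Phi(\delta)\,\big\|(1+|f|/\delta)^r\big\|_4\,\big\|\exp(K_1f_-^2)\big\|_4.$$

The first norm on the right is bounded by Proposition 1(i). The second is bounded by Proposition 1(iii), once $32K_1(81\delta_F)^2\le1$. Thus (10) gives $D_F(\pi'_1\|\alpha)\le C\Phi(\delta)$. The second marginal is treated identically.

If $F$ grows polynomially, then (11) holds with $e^{K_1|a|}$ in place of $\exp(K_1a_+^2)$. We may then take $q=0$ and use Proposition 1(ii) instead of (iii), after decreasing $\delta_F$. ∎

## 5. Lower Bound on the Price

We now show that neither condition can be weakened. Let $F$ be admissible, and fix $m,\gamma>0$. For $d>2m^2$, consider UOT between the probability measures

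$$\alpha_d=\mathcal N(0,I_d),\qquad\beta_d=\mathcal N(0,s^2I_d),\qquad s^{-2}=1-m\sqrt{2/d}.$$

Denote the two optimal values by $J_d^*$ and $J_d^{\rm G}$. The statistic $S(x)=(\|x\|^2-d)/\sqrt{2d}$ converges in law to $Z$ under $\alpha_d$. Direct calculation gives

$$S(x/s)=s^{-2}S(x)-m,\qquad\log\frac{d\beta_d}{d\alpha_d}(x)=mS(x)-\frac{m^2}{2}+o(1),\tag{12}$$

where the term $o(1)$ does not depend on $x$.

### 5.1 The cost of Gaussian plans

In the limit, a Gaussian marginal can only shift the law of $S$ and rescale its mass. The resulting density ratio is log-normal, with penalty

$$\Lambda(c,a)=D_F\big(c\,\mathcal N(a,1)\,\|\,\mathcal N(0,1)\big)=\mathbb E\,F\big(ce^{aZ-a^2/2}\big).$$

**Proposition 7 (Log-normal limit).** *Suppose that $\liminf_dJ_d^{\rm G}<\gamma\eta$ for some $\eta<F(0)$. Then there are $c>0$ and $a_1,a_2\in\mathbb R$ such that*

$$\frac{c\,(m+a_2-a_1)^2}{2\gamma}+\Lambda(c,a_1)+\Lambda(c,a_2)\le\eta.\tag{13}$$

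*Proof.* Along a subsequence, choose Gaussian plans of cost at most $\gamma\eta$, with masses $c_d$. Data processing gives $2F(c_d)\le\eta$. Hence the masses lie in a compact subset of $(0,\infty)$, and we may assume that $c_d\to c>0$.

Let $(X,Y)$ have the law of the normalized plan. Write $X\sim\mathcal N(\mu,\Sigma)$, and let $r_d$ be the density of the absolutely continuous part of this law with respect to $\alpha_d$. If $\int\sqrt{r_d}\,d\alpha_d\to0$ along a subsequence, then $c_dr_d\to0$ in probability. The first divergence would then have lower limit at least $F(0)>\eta$. So the affinity

$$\int\sqrt{r_d}\,d\alpha_d=\prod_{i=1}^d\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\Big)$$

is bounded away from zero for large $d$. Here the $\lambda_i$ are the eigenvalues of $\Sigma$.

Every factor is at most one. Thus the $\lambda_i$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval, $-\log(2\sqrt\lambda/(1+\lambda))$ is at least a positive multiple of $(\lambda-1)^2$. It follows that $\|\Sigma-I\|_{\rm F}$ and $\|\mu\|$ are bounded.

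Consequently, $\mathbb ES(X)=(\|\mu\|^2+\operatorname{tr}(\Sigma-I))/\sqrt{2d}$ is bounded, and we may assume that it converges to some $a_1$. With $X=\mu+\Sigma^{1/2}\xi$,

$$S(X)-\mathbb ES(X)-S(\xi)=\frac{\xi^\top(\Sigma-I)\xi-\operatorname{tr}(\Sigma-I)+2\mu^\top\Sigma^{1/2}\xi}{\sqrt{2d}}\to0\quad\text{in }L^2.$$

Hence $S(X)$ converges in law to $\mathcal N(a_1,1)$. By data processing and lower semicontinuity, the first divergence has lower limit at least $\Lambda(c,a_1)$.

The same argument applies to $Y/s$. Along a further subsequence, $\mathbb ES(Y/s)\to a_2$, and the second divergence has lower limit at least $\Lambda(c,a_2)$. By (12), $\mathbb ES(Y)\to m+a_2$. Therefore

$$\mathbb E\|Y-X\|^2\ge\Big(\sqrt{\mathbb E\|Y\|^2}-\sqrt{\mathbb E\|X\|^2}\Big)^2\to\tfrac12(m+a_2-a_1)^2.$$

Adding the three bounds proves (13). ∎

### 5.2 A plan that transports only the tails

A general plan can leave the bulk in place and move only the points where $|S|$ is large. This keeps the density ratio uniformly close to one and uses little energy.

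**Proposition 8 (A non-Gaussian competitor).** *Let $R\ge5$ and $\varepsilon=9Rm\le1$. Then*

$$\limsup_{d\to\infty}J_d^*\le m^2/R^2+2\gamma\Phi(\varepsilon).$$

*Proof.* Let $w(t)=\min\{1,(R+1-|t|)_+\}$. Draw $X\sim\alpha_d$. Put $Y=X$ with probability $w(S(X))$, and $Y=sX$ otherwise. Since $d(s-1)^2\to m^2/2$ and $\|X\|^2/d\to1$ in $L^1$, the energy converges to

$$\tfrac12m^2\,\mathbb E[1-w(Z)]\le\tfrac12m^2\,\mathbb P(|Z|>R)\le\frac{m^2}{2R^2}.$$

The first marginal is $\alpha_d$. The density of the second with respect to $\beta_d$ is

$$w(S(y))\frac{d\alpha_d}{d\beta_d}(y)+1-w(S(y/s)).$$

The function $w$ is 1-Lipschitz with compact support. By (12), with $t=S(y)$, this density equals

$$1+w(t)\big(e^{-mt+m^2/2}-1\big)+w(t)-w(t-m)+o(1),$$

uniformly in $y$. On the support of $w$, the exponent has modulus at most $m(R+3/2)\le1$. So the density differs from $1$ by at most $(2R+4)m+o(1)$. For large $d$, this is at most $3Rm=\varepsilon/3$.

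Dividing the plan by $1+\varepsilon/3$ puts both marginal densities in $[1-\varepsilon,1]$. Dividing it by $1-\varepsilon/3$ puts both in $[1,1+\varepsilon]$. One of these two plans has total penalty at most $2\gamma\Phi(\varepsilon)$, and the energy grows by a factor of at most $3/2$. ∎

### 5.3 The characterization

Comparing Propositions 7 and 8 yields the main result.

**Theorem 9 (Divergences with bounded price).** *For an admissible generator $F$, the following are equivalent:*

*(a) $\sup_d\rho_F(d)<\infty$;*

*(b) $\sup_d\rho_F^{\rm dyn}(d)<\infty$;*

*(c) $F$ satisfies (D) and (G).*

*Proof.* Theorem 6 shows that (c) implies (b), and (b) implies (a) by definition. Assume (a), and let $\rho\ge1$ be the supremum. Take any $\varepsilon>0$ small enough that $16\rho\varepsilon\le1$ and $4\rho\Phi(\varepsilon)\le F(1/2)$. Set

$$R=12\sqrt\rho,\qquad m=\frac{\varepsilon}{9R},\qquad\gamma=\frac{m^2}{R^2\Phi(\varepsilon)}.$$

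Proposition 8 gives $\limsup_dJ_d^{\rm G}\le3\rho\gamma\Phi(\varepsilon)$. Since $F(1/2)<F(0)$, Proposition 7 applies with $\eta=4\rho\Phi(\varepsilon)$.

Jensen's inequality in (13) gives $2F(c)\le F(1/2)$, so $c\ge1/2$. The first term of (13) then yields

$$(m+a_2-a_1)^2\le16\rho\gamma\Phi(\varepsilon)=m^2/9.$$

Hence $|a_1|\ge m/3$ or $|a_2|\ge m/3$. We have thus found a variable $\Xi=e^{\mu+\sigma Z}$, with $\mu\in\mathbb R$, such that

$$\sigma\ge\frac{\varepsilon}{27R},\qquad\mathbb EF(\Xi)\le4\rho\Phi(\varepsilon).\tag{14}$$

*Condition (D).* The median of $\Xi$ is $e^\mu$, and $F$ is monotone on each side of $1$. Hence $F(e^\mu)\le2\,\mathbb EF(\Xi)\le8\rho\Phi(\varepsilon)$. By (1), $|e^\mu-1|\le8\rho\varepsilon\le1/2$, so $|\mu|\le16\rho\varepsilon$.

Put $z_0=27R(16\rho+4)$, which does not depend on $\varepsilon$. If $Z\ge z_0$, then $\Xi\ge e^{4\varepsilon}\ge1+2\varepsilon$. If $Z\le-z_0$, then $\Xi\le e^{-4\varepsilon}\le1-2\varepsilon$. By (14),

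$$\mathbb P(Z\ge z_0)\,\big[F(1+2\varepsilon)+F(1-2\varepsilon)\big]\le4\rho\Phi(\varepsilon).$$

This holds for all small $\varepsilon$, which is (D).

*Condition (G).* Fix one such $\varepsilon$. For $t\ge1$, (14) gives $F(t)\,\mathbb P(\Xi\ge t)\le4\rho\Phi(\varepsilon)$. Since $\mathbb P(\Xi\ge t)\ge\exp(-\sigma^{-2}\log^2t)$ for large $t$, (G) follows. ∎

## 6. Sharp Price of Capped Penalties

Condition (G) fails whenever the marginals are required to stay below a multiple of their references. Let $p,b\ge1$. We call a generator *capped at $b$, of order $p$* if $F=\infty$ on $(b,\infty)$ and, for some $\kappa>0$,

$$\kappa\varepsilon^p\le\min\{F(1-\varepsilon),F(1+\varepsilon)\},\qquad F(1-\varepsilon)\le\varepsilon^p/\kappa\qquad(0\le\varepsilon\le1).$$

Such a generator is admissible, and its $\Phi$ is doubling.

**Theorem 10 (Growth with the dimension).** *Let $F$ be capped at $b$, of order $p$. Then*

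$$d^{p/2}/C\le\rho_F(d)\le\rho_F^{\rm dyn}(d)\le Cd^{p/2}.$$

*Moreover, for all $d,k\ge1$, there is a UOT instance in dimension $d$ in which every sum of $k$ Gaussian plans has positive cost at least*

$$\frac1C\Big(\frac{\sqrt d}{\log(4bk)}\Big)^pJ^*.$$

*Proof. Lower bound.* Put $h=2\log(4bk)$ and $s=e^{h/d}$. Take

$$\alpha=\mathcal N(0,I_d),\qquad\beta=\mathcal N(0,s^2I_d),\qquad\gamma=\frac{h^2}{32\,d\,F(1/2)}.$$

Consider a sum of $k$ Gaussian plans with finite cost. If its mass is below $1/2$, data processing shows that it costs at least $2\gamma F(1/2)$. Otherwise, the components of mass at least $1/(4k)$ carry total mass at least $1/4$.

Take one such component, with mass $c$ and marginal covariances $\Sigma_1,\Sigma_2$. Its marginals are at most $b\alpha$ and $b\beta$. The first inequality forces $\Sigma_1\preceq I$. Evaluating the second at the mean of the second marginal gives $c\le b\,s^{-d}\sqrt{\det\Sigma_2}$. Hence

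$$\sqrt{\operatorname{tr}\Sigma_2/d}\ \ge(\det\Sigma_2)^{1/(2d)}\ge s\,(4bk)^{-1/d}\ge1+\frac h{2d}.$$

The energy of the component per unit mass is therefore at least

$$\big(\sqrt{\operatorname{tr}\Sigma_2}-\sqrt{\operatorname{tr}\Sigma_1}\big)^2\ge\frac{h^2}{4d}.$$

The total energy is at least $h^2/(16d)=2\gamma F(1/2)$. So every sum of $k$ Gaussian plans costs at least $2\gamma F(1/2)>0$.

If $h>\sqrt d$, the claimed ratio is trivial for $C\ge2^p$. Assume $h\le\sqrt d$, and let

$$L(x)=\log\frac{d\beta}{d\alpha}(x)=\tfrac12(1-s^{-2})\|x\|^2-h.$$

Under $\alpha$, it has mean $d(1-s^{-2})/2-h$ and variance $d(1-s^{-2})^2/2$. Under $\beta$, the same formulas hold with $s^2-1$ in place of $1-s^{-2}$. All four quantities are $O(h^2/d)$.

The plan on the diagonal $\{x=y\}$ with marginal $\min(\alpha,\beta)$ has zero energy. By Proposition 1(i),

$$J^*\le\frac\gamma\kappa\int|L|^p\,d(\alpha+\beta)\le C\gamma\,(h/\sqrt d)^p.$$

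This proves the bound for mixtures. The case $k=1$ gives the lower bound on $\rho_F(d)$.

*Upper bound.* Use the normalization and notation of Section 4. By Proposition 5, it suffices to find, for each $\tau$, a Gaussian plan of cost at most $\tau\delta^2+Cd^{p/2}\gamma\Phi(\delta)$. The cases $\delta=0$ and $\delta>\delta_0$ are handled as in Theorem 6.

Otherwise, write $\varphi=\xi^\top H_\varphi\xi+v^\top\xi+\varphi_0$, and put

$$q_\varphi=\xi^\top|H_\varphi|\xi+(v^\top\xi)^2/\delta+\delta+|\varphi_0|\ \ge|\varphi|.$$

The function $\varphi$ depends only on $P_1z\in\mathbb R^d$, so $H_\varphi$ has rank at most $d$. Thus $\operatorname{tr}|H_\varphi|\le\sqrt d\,\|H_\varphi\|_{\rm F}$. Also, $|\varphi_0|\le|\mathbb E\varphi|+\operatorname{tr}|H_\varphi|$. By (2) and Proposition 3, $\mathbb Eq_\varphi\le C\sqrt d\,\delta$.

Define $q_\psi$ in the same way, and let $q=q_\varphi+q_\psi$. Since $q\ge0$, the Gaussian plan $e^{-q}\pi^\tau$ has energy at most $\tau\delta^2$. Since $0\le\varphi+q\le2q$, we have $F(e^{-\varphi-q})\le(2q)^p/\kappa$, and likewise for $\psi$. By (10) and Proposition 1(i), each divergence is at most $C(\sqrt d\,\delta)^p\le Cd^{p/2}\Phi(\delta)$. ∎

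## 7. Examples

The table lists the price for several penalties, in both UOT and UDC. The first row is the result of Nakashima et al. (2026a). The others follow from Theorems 9 and 10.

| Penalty | Generator $F(t)$ | Price as $d\to\infty$ |
|---|---|---|
| KL | $t\log t-t+1$ | $1$ |
| Total variation | $\lvert t-1\rvert$ | bounded |
| Squared Hellinger | $(\sqrt t-1)^2$ | bounded |
| $\chi^2$ | $(t-1)^2$ | bounded |
| Exponential | $e^{t-1}-t$ | unbounded, since (G) fails |
| Asymmetric | $(1-t)_+^2+(t-1)_+$ | unbounded, since (D) fails |
| Partial transport | $1-t$ on $[0,1]$, $\infty$ beyond | $\Theta(\sqrt d)$ |
| Capped KL | KL on $[0,b]$, $\infty$ beyond | $\Theta(d)$ |

Total variation and partial transport are known to have the same optimal value (see Peyré, 2025). Indeed, deleting the mass by which one marginal exceeds its reference never increases the total variation cost. The table shows that this equivalence is lost under the Gaussian restriction, by a factor of order $\sqrt d$.

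The last example shows that admissibility cannot be dropped from Theorem 9.

**Proposition 11 (Reverse KL).** *The generator $F(t)=t-1-\log t$ satisfies (D) and (G), but $\rho_F(1)=\infty$.*

*Proof.* The two conditions hold because $F''(1)>0$ and $F$ grows linearly. Here $D_F(\mu\|\nu)=D_{\rm KL}(\nu\|\mu)$. Take $\alpha=\mathcal N(-m,1)$, $\beta=\mathcal N(m,1)$ and $\gamma=1/2$. The diagonal plan with marginal $(\alpha+\beta)/2$ costs at most $\log2$.

Minimizing over $\sigma$ shows that $D_{\rm KL}(\mathcal N(0,1)\|\mathcal N(a,\sigma^2))\ge\frac12\log(1+a^2)$. A Gaussian plan with mass $c$ and marginal means $\mu_1,\mu_2$ therefore costs at least

$$c(\mu_2-\mu_1)^2+(c-1-\log c)+\tfrac14\log\big(1+(\mu_1+m)^2\big)+\tfrac14\log\big(1+(\mu_2-m)^2\big).$$

The first two terms have minimum $\log(1+(\mu_2-\mu_1)^2)$ over $c$. One of $|\mu_1+m|$, $|\mu_2-\mu_1|$ and $|\mu_2-m|$ is at least $2m/3$. Hence $J^{\rm G}\ge\frac14\log(1+4m^2/9)$, which is unbounded in $m$. ∎

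## 8. Conclusion

For generators that vanish only at $1$ and are finite at $0$, the Gaussian reduction of UOT and noise-free UDC survives up to a dimension-free factor exactly under conditions (D) and (G). For capped penalties of order $p$, the loss is $\Theta(d^{p/2})$, and polynomially many Gaussian components reduce it by at most a polylogarithmic factor. We have not determined the best constants or classified the generators with $F(0)=\infty$. Systems with process noise also remain open, since the proof of Theorem 4 relies on an inequality between the potentials that holds along every trajectory.
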